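# Multidimensional Sorting with Discontinuous Assignments: Comparative Statics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boerma, Ottolini and Tsyvinski describe the response of sorting and earnings to technological change by a Helmholtz decomposition. Their equilibrium is smooth, and they assume that the response exists. We extend the decomposition to equilibria in which both the assignment and its inverse may jump. For continuous densities on compact smooth domains and any $C^1$ path of twisted, nondegenerate $C^2$ technologies, the response exists in a weak sense and satisfies the decomposition at almost every technology. This needs neither convexity nor the Ma–Trudinger–Wang condition. At every smooth technology that satisfies the weak form of that condition on uniformly convex ambient type spaces, the response exists and is determined by an orthogonal projection, provided the densities vanish fast enough at their zeros. Neither support has to be convex or connected. This covers every nondegenerate bilinear technology with any two compactly supported $C^2$ densities.

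**JEL-Codes**: J31, D31, C78.

## 1 Introduction

Skills and jobs often come in clusters. When they do, two nearly identical workers can hold very different jobs, and two nearly identical jobs can be filled by very different workers. Do sorting and earnings in such a market have a well-defined response to technological change? Can it be computed from the initial equilibrium?

Boerma, Ottolini and Tsyvinski (2025), henceforth BOT, answer the second question for smooth markets. Their main theorem splits the change $\dot{\mathcal A}$ in marginal products as
$$\dot{\mathcal A}=\nabla\dot w+C\dot r,\tag{1}$$
where $\dot w$ is the change in earnings, $C$ is a complementarity matrix, and $\dot r$ is a divergence-free reallocation. They assume convex type spaces, smooth and strictly positive densities, the Ma–Trudinger–Wang (MTW) condition, and differentiability of the equilibrium. These assumptions exclude jumps in the assignment, which can appear once convexity or the MTW condition is dropped (Caffarelli, 1992; Loeper, 2009).

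Our first main result (Theorem 1) drops convexity, smoothness and positivity of the densities, and the MTW condition. It assumes continuous densities on compact smooth domains and a $C^1$ path of twisted, nondegenerate technologies. At almost every technology on the path, the equilibrium is differentiable in a weak sense and satisfies an extension of (1).

Our second main result (Theorem 2) determines the response at a given technology. That technology must satisfy the weak MTW condition on uniformly convex ambient type spaces. The densities must vanish fast enough at their zeros, and quadratic vanishing suffices. The equilibrium is then differentiable, and earnings changes and reallocation are the two orthogonal projections of technological change. There is no condition on the shape of either support.

The intuition is as follows. Where the assignment jumps, there is an interface of workers who are indifferent between two distant jobs. Technological change moves this interface, and the change in earnings jumps across it. There are also interfaces of firms that are indifferent between two distant workers, and the change in profits jumps across those. The second kind is invisible in the firm's first-order condition, so the decomposition must be written on both sides of the market at once.

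The proof of Theorem 2 also uses both sides. We approximate the response by smooth functions, working on the worker side where workers have positive density and on the job side where jobs do. We then show that the pairs at which both densities vanish are negligible.

Interfaces change the economics. We give an example in which technological change leaves the marginal products in all existing matches unchanged and still reallocates workers.

The results have two limits. Under the assumptions of Theorem 1 alone, we do not prove that the decomposition has only one solution. Theorem 2 does not cover densities that drop discontinuously to zero at a nonconvex boundary.

**Literature.** Lindenlaub (2017) solves the bilinear Gaussian model. The decomposition (1), its form as a gradient regression, and the smooth formula for the output gain are due to BOT.

The closest later work is Peyré, Poon and Tron (2026). They prove differentiability with respect to the cost by the implicit function theorem and derive the second variation. They do not need the MTW condition, and their derivatives exist in stronger norms than ours. They do assume convex domains, positive densities, and smooth initial potentials whose assignment is a diffeomorphism. González-Sanz and Sheng (2024) and Caja-Lopez, Delgadino and Kitagawa (2026) differentiate smooth quadratic transport with respect to the marginals. None of these results allows the assignment to jump.

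For the quadratic cost, Loeper (2005) shows that the time derivative of an optimal map is a measure under boundedness assumptions. Our Lemma 1 is a bound of this type. Its proof uses an oscillation estimate as in Carlier, Delalande and Mérigot (2025); see Ford (2026) for related estimates. With finitely many job types, the worker interface term is the Hessian of Kitagawa, Mérigot and Thibert (2019). The geometry of interfaces is studied by Kitagawa and McCann (2019) and McCann and Rakshit (2026).

Two further steps have antecedents. For bilinear output, Lemma 4 is a comparison of Monge–Ampère energies of the kind used by Berman (2021). The cutoff in Lemma 6 adapts a device from the theory of weighted Sobolev spaces (Röckner and Zhang, 1994), where smooth functions need not be dense (Zhikov, 1998).

## 2 Model

### 2.1 Environment

Workers have types $x\in X$ and jobs have types $z\in Z$. Each type space is the closure of a bounded open subset of $\mathbb R^d$ with smooth boundary, and $X^\circ,Z^\circ$ are the interiors. The probability densities $f$ on $X$ and $g$ on $Z$ are continuous. We write $X_+=\{f>0\}$ and $Z_+=\{g>0\}$.

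A match produces $y_t(x,z)$, where $t$ ranges over an open interval containing $0$. We drop the index at $t=0$ and write $h=\dot y$ for technological change. The origin of $t$ is arbitrary, so every definition applies at any technology.

### 2.2 Competitive Equilibrium

An equilibrium is a coupling $\pi_t$ of $f$ and $g$, together with earnings and profits
$$w_t(x)=\max_{z\in Z}\{y_t(x,z)-v_t(z)\},\qquad v_t(z)=\max_{x\in X}\{y_t(x,z)-w_t(x)\},\tag{2}$$
such that the gap $G_t=w_t+v_t-y_t\ge0$ vanishes $\pi_t$-almost everywhere.

Under Assumption 1 below, an equilibrium exists and $\pi_t$ is the unique output-maximizing coupling (Villani, 2009, Chapters 5 and 10). For Lebesgue-almost every $x\in X$ and $z\in Z$, the maximizers $\tau_t(x)$ and $\sigma_t(z)$ in (2) are unique, and
$$\nabla w_t(x)=\nabla_1y_t(x,\tau_t(x)),\qquad \nabla v_t(z)=\nabla_2y_t(\sigma_t(z),z).\tag{3}$$
The coupling $\pi_t$ is concentrated on the graph of each map. We fix an arbitrary selection of $(w_t,v_t)$.

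**Submarkets.** Link a component of $X_+$ to a component of $Z_+$ if their product has positive $\pi$-measure. A *submarket* is a class of components connected by finite chains of links. The level of earnings is normalized separately in each submarket. We fix a closed ball in one of its worker components and let $c_t$, on that submarket, be the average of $w_t-w$ over the ball. There is only one submarket if $X_+$ or $Z_+$ is connected.

**Differentiability.** The equilibrium is *differentiable* at $t=0$ if the limits
$$\dot\pi(\Phi)=\lim_{t\to0}\frac1t\int\Phi\,d(\pi_t-\pi),\qquad \dot w=\lim_{t\to0}\frac{w_t-w-c_t}{t},\qquad \dot v=\lim_{t\to0}\frac{v_t-v+c_t}{t}\tag{4}$$
exist. The first must exist for every $\Phi\in C^1(\mathbb R^{2d})$. The others are taken in $L^1$ on compact subsets of $X_+$ and $Z_+$.

### 2.3 Assumptions

The first assumption is maintained throughout.

**Assumption 1.** *Twist.* The path $t\mapsto y_t$ is $C^1$ with values in the $C^2$ functions on a compact neighborhood of $X\times Z$. On $X\times Z$, the maps $z\mapsto\nabla_1y_t(x,z)$ and $x\mapsto\nabla_2y_t(x,z)$ are injective, and $\nabla^2_{12}y_t$ is invertible.

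The other two assumptions are not needed for Theorem 1. A curve $(z_s)_{s\in[0,1]}$ in $Z$ is a *segment based at* $x\in X$ if $\nabla_1y(x,z_s)$ is affine in $s$. Segments in $X$ are defined symmetrically.

**Assumption 2.** *Initial Technology.* The function $y=y_0$ is smooth, and the sets $\nabla_1y(x,Z)$ and $\nabla_2y(X,z)$ are uniformly convex for $x\in X$ and $z\in Z$. The weak MTW condition holds: along a segment based at $x$, the function $s\mapsto\xi^\top\nabla^2_{11}y(x,z_s)\xi$ is convex whenever $\xi\perp\frac{d}{ds}\nabla_1y(x,z_s)$.

This condition is symmetric in workers and jobs (Ma, Trudinger and Wang, 2005). It is not imposed on $y_t$ for $t\neq0$.

**Assumption 3.** *Vanishing Densities.* Either one density has no zeros, or there are $K,\alpha,\beta>0$ with $\alpha\beta\ge4$ such that
$$f(x)\le K\operatorname{dist}(x,\{f=0\})^\alpha,\qquad g(z)\le K\operatorname{dist}(z,\{g=0\})^\beta .$$

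All three assumptions hold in the smooth setting of BOT. They also hold near $t=0$ when $y=x^\top\Sigma z$ with $\Sigma$ invertible, $y_t=y+th$ with $h\in C^2$, and $f,g$ are any compactly supported $C^2$ densities on $\mathbb R^d$. In that case take $X$ and $Z$ to be large balls and $\alpha=\beta=2$.

## 3 Assignments with Jumps

We multiply $y_t$ by a cutoff equal to one near $X\times Z$ and use (2) to define $w_t,v_t$ on all of $\mathbb R^d$. These functions are Lipschitz and semiconvex, so $\tau$ and $\sigma$ have bounded variation. We write $D$ for distributional derivatives and $S$ for $(d-1)$-dimensional Hausdorff measure. A star marks the job-side counterpart of a worker-side object.

**Interfaces.** For $S$-almost every $x\in X$, the subdifferential $\partial w(x)$ is a point or a segment $[p^-,p^+]$. The *worker interface* $J$ is the set where it is a segment. There $p^\pm=\nabla_1y(x,z^\pm)$ for two optimal jobs $z^\pm$, and $n=(p^+-p^-)/|p^+-p^-|$ is normal to $J$. On $J\cap\partial X$ we label the endpoints so that $n$ points outward. Square brackets denote jumps in the direction $n$.

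**Complementarity.** The complementarity matrix of BOT becomes a pair of finite, positive semidefinite matrix measures on $X^\circ$ and $Z^\circ$:
$$\mathcal C=D^2w-\nabla^2_{11}y(x,\tau(x))\,dx,\qquad \mathcal C^*=D^2v-\nabla^2_{22}y(\sigma(z),z)\,dz.\tag{5}$$
Let $C,C^*$ be their Lebesgue densities and $\mathcal C_s,\mathcal C_s^*$ their singular parts. On $J\cap X^\circ$ we have $\mathcal C=|[\nabla w]|\,nn^\top dS$.

Put $Y=\nabla^2_{12}y$. Differentiating (3) and $\sigma\circ\tau=\mathrm{id}$ gives, $\pi$-almost everywhere,
$$C=Y\nabla\tau,\qquad C^*=Y^\top\nabla\sigma=Y^\top C^{-1}Y.\tag{6}$$

**Functions of the Match.** For a function $u(x,z)$, write $u^X(x)=u(x,\tau(x))$ and $u^Z(z)=u(\sigma(z),z)$. For $\Phi\in C^1(\mathbb R^{2d})$, the chain rule in Appendix A.2 gives
$$D\Phi^X=\nabla_1\Phi\,dx+\mathcal C\kappa_\Phi,\qquad D\Phi^Z=\nabla_2\Phi\,dz+\mathcal C^*\kappa^*_\Phi,\tag{7}$$
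where derivatives of $\Phi$ are evaluated at the match and
$$\kappa_\Phi=Y^{-\top}\nabla_2\Phi\ \text{ off }J,\qquad \kappa_\Phi=\frac{\Phi(x,z^+)-\Phi(x,z^-)}{|p^+-p^-|}\,n\ \text{ on }J.\tag{8}$$
Symmetrically, $\kappa_\Phi^*=Y^{-1}\nabla_1\Phi$ off the job interface $J^*$. Note that $|\kappa_\Phi(x)|$ is at most a constant times the Lipschitz constant of $\Phi(x,\cdot)$.

## 4 Comparative Statics

We first define feasible reallocations and earnings changes, and then state the two main results.

### 4.1 Feasible Labor Reallocation

Let $L^2(f\mathcal C)$ be the space of Borel vector fields with $\int f\,r^\top\mathcal Cr<\infty$, modulo those for which the integral is zero. A *reallocation* is a pair $\mathbf r=(r,r^*)\in L^2(f\mathcal C)\times L^2(g\mathcal C^*)$ such that $r^*\circ\tau=\nabla\tau\,r$ holds $f\,dx$-almost everywhere. Reallocations form a Hilbert space $\mathcal R$ with norm
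$$\|\mathbf r\|^2=\int f\,r^\top\mathcal Cr+\int g\,r^{*\top}\mathcal C^*_sr^*=\int f\,r^\top\mathcal C_sr+\int g\,r^{*\top}\mathcal C^*r^*.\tag{9}$$
The two expressions agree by (6).

Let $\mathcal W$ consist of the functions $u$, defined $\pi$-almost everywhere, for which $u^X$ and $u^Z$ are locally integrable and
$$Du^X=\mathcal Cr\ \text{ in }X_+\cap X^\circ,\qquad Du^Z=\mathcal C^*r^*\ \text{ in }Z_+\cap Z^\circ$$
for some $r\in L^2(f\mathcal C)$ and $r^*\in L^2(g\mathcal C^*)$. Differentiating $u^X=u^Z\circ\tau$ and using (6) shows that $(r,r^*)\in\mathcal R$. We call this pair $\operatorname{grad}u$.

By (6) and (7), every $\Phi\in C^1$ is in $\mathcal W$, and $\operatorname{grad}\Phi=\operatorname{grad}_1\Phi+\operatorname{grad}_2\Phi$. Here $\operatorname{grad}_1\Phi$ is the reallocation with $r^*=\kappa^*_\Phi$ and $\mathcal C_sr=0$, and $\operatorname{grad}_2\Phi$ is the one with $r=\kappa_\Phi$ and $\mathcal C^*_sr^*=0$. Thus
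$$\langle\operatorname{grad}_1\Phi,\mathbf r\rangle=\int g\,\kappa_\Phi^{*\top}\mathcal C^*r^*,\qquad \langle\operatorname{grad}_2\Phi,\mathbf r\rangle=\int f\,\kappa_\Phi^\top\mathcal Cr.\tag{10}$$

The *gradients* $\mathcal G$ are the closure of $\{\operatorname{grad}\Phi:\Phi\in C^1\}$ in $\mathcal R$. The *feasible reallocations* are $\mathcal D=\mathcal G^\perp$. Writing $D^s$ for the singular part of a derivative, $\mathbf r$ is feasible when
$$\int f\,r\cdot D\Phi^X+\int g\,r^*\cdot D^s\Phi^Z=0\qquad\text{for all }\Phi\in C^1.\tag{11}$$
If $\tau$ is a diffeomorphism, this says that $fr$ is divergence free and tangent to the boundary. All these spaces depend only on $y$ and $\pi$.

### 4.2 Changes in Earnings

Technological change is represented by $\mathbf A=\operatorname{grad}_1h\in\mathcal R$. The extension of (1) is
$$\mathbf A=\operatorname{grad}\dot w+\dot{\mathbf r},\qquad \dot w(x)+\dot v(z)=h(x,z)\quad\pi\text{-a.e.}\tag{12}$$
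Put $\dot{\mathcal A}=\nabla_1h(x,\tau(x))$ and $\dot{\mathcal B}=\nabla_2h(\sigma(z),z)$. Given the second equation in (12), the two components of the first read
$$\dot{\mathcal A}\,dx=D\dot w+\mathcal C\dot r\ \text{ in }X_+\cap X^\circ,\qquad \dot{\mathcal B}\,dz=D\dot v-\mathcal C^*\dot r^*\ \text{ in }Z_+\cap Z^\circ.\tag{13}$$
The absolutely continuous part of either equation is equivalent to (1). The jump parts are
$$[\dot w]=-|[\nabla w]|\,\dot r\cdot n,\qquad [\dot v]=|[\nabla v]|\,\dot r^*\cdot n^*.$$
An interface therefore moves in proportion to the difference between the gains on its two sides.

### 4.3 Solving for Reallocation and Earnings Changes

**Theorem 1.** *Structure of Comparative Statics under the Twist Condition.* Suppose Assumption 1 holds. Then $t\mapsto\tau_t$ is locally Lipschitz in $L^1(f\,dx)$, and the equilibrium is differentiable at almost every $t$. Wherever it is differentiable, $\dot w\in\mathcal W$ and (12) holds with a feasible reallocation $\dot{\mathbf r}\in\mathcal D$. The change in sorting is
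$$\dot\pi(\Phi)=\langle\operatorname{grad}_1\Phi,\dot{\mathbf r}\rangle=-\langle\operatorname{grad}_2\Phi,\dot{\mathbf r}\rangle.\tag{14}$$

The proof is in Appendix B.4. Theorem 1 does not assert that $\operatorname{grad}\dot w$ is a limit of smooth gradients. That property makes the decomposition orthogonal and hence unique, and the next result establishes it.

**Theorem 2.** *Characterization of Comparative Statics without Convex Supports.* Suppose Assumptions 1–3 hold. Then the equilibrium is differentiable at $t=0$. The terms $\operatorname{grad}\dot w$ and $\dot{\mathbf r}$ in (12) are the orthogonal projections of $\mathbf A$ onto $\mathcal G$ and $\mathcal D$. They determine $\dot\pi$, $\dot w$ and $\dot v$ uniquely, and
$$\dot\pi(h)=\|\dot{\mathbf r}\|^2=\inf_{\Phi\in C^1}\|\mathbf A-\operatorname{grad}\Phi\|^2.\tag{15}$$

The proof is in Appendix B.8.

**Discussion.** Problem (15) extends the gradient regression of BOT. Put $\varphi=\Phi^X$ and $\psi=(h-\Phi)^Z$. If the singular parts of $\mathcal C$ and $\mathcal C^*$ are carried by the interfaces, its objective is
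$$\int(\dot{\mathcal A}-\nabla\varphi)^\top C^{-1}(\dot{\mathcal A}-\nabla\varphi)f\,dx+\int_{J\cap X^\circ}\frac{[\varphi]^2}{|[\nabla w]|}f\,dS+\int_{J^*\cap Z^\circ}\frac{[\psi]^2}{|[\nabla v]|}g\,dS.$$
The theorem also allows Cantor parts. In the smooth setting only the first integral remains, and its optimality condition is the Poisson equation of BOT.

### 4.4 Passthrough into Earnings and Reallocation

Theorem 2 identifies exactly when each margin is inactive.

**Proposition 3.** *Full Passthrough.* Suppose Assumptions 1–3 hold. Then $\dot\pi=0$ if and only if $\mathbf A\in\mathcal G$, and $\dot w=0$ if and only if $\mathbf A\in\mathcal D$.

*Proof.* By (14) and (15), $\dot\pi=0$ is equivalent to $\dot{\mathbf r}=0$. Also, $\operatorname{grad}\dot w=0$ holds exactly when $\dot w$ is constant on each submarket, and the normalization makes each constant zero. ∎

## 5 Bilinear Technology with Clustered Types

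In a smooth market there is no reallocation if $\dot{\mathcal A}$ is a gradient. This fails with interfaces, even when $\dot{\mathcal A}=0$.

Let $k_1$ be a smooth even density on $\mathbb R$ that is positive exactly on $(-1,1)$, and let $k_2(s)=\frac12k_1(s-2)+\frac12k_1(s+2)$. On large disks in the plane take
$$f(x)=k_2(x_1)k_1(x_2),\qquad g(z)=k_1(z_1)k_2(z_2),\qquad y_t=x\cdot z+t\,\zeta(x_1)\zeta(z_2).$$
Here $\zeta$ is smooth and $\zeta(s)=\operatorname{sign}s$ for $|s|\ge\frac12$. Workers form a left and a right cluster, while jobs form a lower and an upper cluster.

The initial assignment is monotone in each coordinate, so each of the four pairs of clusters has mass $\frac14$. Within $X_+$ and $Z_+$ the interfaces are $\{x_2=0\}$ and $\{z_1=0\}$, with jumps of size $2$. In existing matches $\dot{\mathcal A}=\dot{\mathcal B}=0$.

**Proposition 4.** *Reallocation without Changes in Marginal Products.* In this economy,
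$$\int_{\{x_2=0\}}\operatorname{sign}(x_1)\,[\dot w]\,f\,dS=\int_{\{z_1=0\}}\operatorname{sign}(z_2)\,[\dot v]\,g\,dS=\|\dot{\mathbf r}\|^2>0,$$
where jumps are taken in the positive coordinate direction.

*Proof.* Theorem 2 applies. If $\dot{\mathbf r}=0$, then (13) makes $\dot w$ and $\dot v$ constant on each cluster. This contradicts $\dot w+\dot v=\operatorname{sign}(x_1)\operatorname{sign}(z_2)$ on all four pairs.

On $X_+$, the field $\kappa_h$ equals $\operatorname{sign}(x_1)(0,1)$ on the interface and zero elsewhere. Equations (10) and (13)–(15) give $\|\dot{\mathbf r}\|^2=\int f\kappa_h\cdot D\dot w$, which is the first integral. The job side is symmetric. ∎

Both kinds of interface are thus active in the same market.

## 6 Additional Characterization

### 6.1 Output Gain from Reallocation

Under Assumptions 1–3, the gain from reallocation is
$$\int y_t\,d(\pi_t-\pi)=\tfrac12t^2\|\dot{\mathbf r}\|^2+o(t^2).$$
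Indeed, by the envelope theorem the left side has derivative $\int\dot y_t\,d(\pi_t-\pi)$. By the Lipschitz bound in Theorem 1 this equals $t\dot\pi(h)+o(t)$, and (15) applies.

### 6.2 Large Technological Change

Under Assumption 1 alone, the Lipschitz bound allows us to integrate (14) along the whole path:
$$\int\Phi\,d(\pi_T-\pi)=\int_0^T\langle\operatorname{grad}_1\Phi,\dot{\mathbf r}_t\rangle_t\,dt,$$
where the gradient and inner product are those of technology $t$. Interfaces may appear and disappear along the way. For a path of nondegenerate bilinear technologies with compactly supported $C^2$ densities, Theorem 2 determines $\dot{\mathbf r}_t$ at every $t$.

## 7 Conclusion

The Helmholtz decomposition extends to markets with jumps once the interfaces on both sides are included. Under the twist condition it holds at almost every technology. Under Assumptions 2 and 3 it also determines the response. We leave open whether it determines the response at almost every technology without these assumptions, and whether the threshold $\alpha\beta\ge4$ is optimal.

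## References

Alberti, G., and L. Ambrosio (1999): "A geometrical approach to monotone functions in $\mathbb R^n$," *Math. Z.*, 230.

Ambrosio, L., N. Fusco, and D. Pallara (2000): *Functions of Bounded Variation and Free Discontinuity Problems*, Oxford University Press.

Berman, R. (2021): "Convergence rates for discretized Monge–Ampère equations and quantitative stability of optimal transport," *Found. Comput. Math.*, 21.

Boerma, J., A. Ottolini, and A. Tsyvinski (2025): "Multidimensional sorting: comparative statics," arXiv:2512.10853, revised August 2026.

Caffarelli, L. (1992): "The regularity of mappings with a convex potential," *J. Amer. Math. Soc.*, 5.

Caja-Lopez, F.-U., M. Delgadino, and J. Kitagawa (2026): "Stability of optimal transport maps and second variation of the 2-Monge–Kantorovich distance," arXiv:2605.24232.

Carlier, G., A. Delalande, and Q. Mérigot (2025): "Quantitative stability of the pushforward operation by an optimal transport map," *Found. Comput. Math.*

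Ford, W. (2026): "Quantitative stability, coercivity and uniqueness of optimal transport plans," arXiv:2609.35574.

González-Sanz, A., and S. Sheng (2024): "Linearization of Monge–Ampère equations and statistical applications," arXiv:2408.06534.

Guillen, N., and J. Kitagawa (2015): "On the local geometry of maps with c-convex potentials," *Calc. Var. PDE*, 52.

Kitagawa, J., and R. McCann (2019): "Free discontinuities in optimal transport," *Arch. Ration. Mech. Anal.*, 232.

Kitagawa, J., Q. Mérigot, and B. Thibert (2019): "Convergence of a Newton algorithm for semi-discrete optimal transport," *J. Eur. Math. Soc.*, 21.

Lindenlaub, I. (2017): "Sorting multidimensional types: theory and application," *Rev. Econ. Stud.*, 84.

Loeper, G. (2005): "On the regularity of the polar factorization for time dependent maps," *Calc. Var. PDE*, 22.

Loeper, G. (2009): "On the regularity of solutions of optimal transportation problems," *Acta Math.*, 202.

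Ma, X.-N., N. Trudinger, and X.-J. Wang (2005): "Regularity of potential functions of the optimal transportation problem," *Arch. Ration. Mech. Anal.*, 177.

McCann, R., and A. Rakshit (2026): "Discontinuities in optimal transport between nonconvex domains," arXiv:2611.03950.

Peyré, G., C. Poon, and O. Tron (2026): "Second-order geometry of optimal transport: cost identifiability and stability," arXiv:2604.22670.

Röckner, M., and T.-S. Zhang (1994): "Uniqueness of generalized Schrödinger operators, Part II," *J. Funct. Anal.*, 119.

Santambrogio, F. (2015): *Optimal Transport for Applied Mathematicians*, Birkhäuser.

Trudinger, N., and X.-J. Wang (2009): "On the second boundary value problem for Monge–Ampère type equations and optimal transportation," *Ann. Sc. Norm. Super. Pisa*, 8.

Villani, C. (2009): *Optimal Transport: Old and New*, Springer.

Zhikov, V. (1998): "Weighted Sobolev spaces," *Sb. Math.*, 189.

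# Appendix

The letter $K$ denotes constants that may change from line to line. Every worker-side statement has a job-side counterpart with the same proof.

## A Mathematical Background

### A.1 Semiconvex Functions

Choose $\Lambda$ with $|\nabla^2y_t|\le\Lambda$ for $t$ in a compact interval. Then $U=w+\Lambda|x|^2/2$ is convex. The measure $\lambda=\Delta U$ is nonnegative, and its mass on bounded sets is controlled by the $C^2$ norm of $y$. We use the following standard facts; see Alberti and Ambrosio (1999) and Ambrosio, Fusco and Pallara (2000, Chapter 3).

- The set $\partial w(x)$ is the convex hull of $\{\nabla_1y(x,z):z\in Z,\ G(x,z)=0\}$. As $\varepsilon\downarrow0$, limit points of $\nabla w(x+\varepsilon\xi)$ maximize $\xi\cdot p$ over $p\in\partial w(x)$.
- The measure $\lambda$ vanishes on $S$-null sets and on $\partial X\setminus J$.
- Up to an $S$-null set, $J$ is covered by countably many $C^1$ hypersurfaces. On $J$ we have $D^2w=nn^\top\lambda$.
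- The oscillation of $\nabla U$ on $B_\varepsilon(x)$ is at most $K\varepsilon^{1-d}\lambda(B_{2\varepsilon}(x))$. This follows from the interior gradient bound for convex functions and the Poincaré inequality, applied to $U$ minus an affine function.

### A.2 Chain Rules

If $u=(u_1,\dots,u_k)$ has locally bounded variation and $F$ is $C^1$ with bounded gradient, then $DF(u)=\sum_ib_i\,Du_i$. Here $b_i=\partial_iF(u)$ off the jump set, and $b_i$ is the average of $\partial_iF$ along the jump on it (Ambrosio, Fusco and Pallara, 2000, Theorem 3.96). Hence $\mathcal W$ is closed under smooth truncations and under products of bounded elements, with the usual bounds on gradients.

By Assumption 1, $(x,z)\mapsto(x,\nabla_1y(x,z))$ is a $C^1$ diffeomorphism near $X\times Z$. So $|z-z'|$ is comparable to $|\nabla_1y(x,z)-\nabla_1y(x,z')|$ on $X\times Z$. Moreover, every $\Phi\in C^1$ can be written there as $\tilde\Phi(x,\nabla_1y(x,z))$ with $\tilde\Phi\in C^1(\mathbb R^{2d})$. The chain rule for $\tilde\Phi(x,\nabla w)$ gives (7) and (8), with $\kappa_\Phi=\nabla_p\tilde\Phi$ off $J$.

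Approximate gradients obey the ordinary chain rule under composition with $\tau$, $f\,dx$-almost everywhere. This is because functions of bounded variation agree with $C^1$ functions outside sets of small measure, and $\tau$ carries $f$ to $g$.

**Closure Property.** Suppose $u_j\in\mathcal W$ have bounded gradients, and $u_j^X\to u^X$ and $u_j^Z\to u^Z$ locally in $L^1$. Weak compactness and passage to the limit in distributions give $u\in\mathcal W$ and $\operatorname{grad}u_j\rightharpoonup\operatorname{grad}u$. If every $\operatorname{grad}u_j$ is in $\mathcal G$, so is $\operatorname{grad}u$.

By mollification, every Lipschitz $\Phi(x,z)$ therefore has $\operatorname{grad}\Phi\in\mathcal G$. In the same way, a Lipschitz $\psi(z)$ satisfies $D(\psi\circ\tau)=\mathcal C\kappa_\psi$ on all of $X^\circ$. The field $\kappa_\psi$ is the weak limit in $L^2(\mathcal C)$ of the fields of the mollifications, and it is given by (8) on $J$.

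### A.3 Consequences of Assumption 2

We cite two results.

**Maximum Principle** (Loeper, 2009; the factor $Ks$ is from Guillen and Kitagawa, 2015). Let $z_s$ be a segment based at $x$, let $x'\in X$, and put $F(s)=y(x',z_s)-y(x,z_s)$. Then
$$F(s)\le F(0)+\min\{1,Ks\}\,(F(1)-F(0))_+.\tag{A.1}$$

Call $\Omega\subset X$ *admissible* if it is the closure of a smooth domain and $\nabla_2y(\Omega,z)$ is uniformly convex for all $z\in Z$.

**Regularity** (Trudinger and Wang, 2009). For smooth positive densities on an admissible $\Omega$ and on $Z$, both potentials are $C^2$ up to the boundary and the assignment is a diffeomorphism.

The set $X$ is admissible. Each $x_0\in X$ also has arbitrarily small admissible neighborhoods relative to $X$. For an interior point, a small ball works.

For $x_0\in\partial X$, let $\varrho$ be the signed distance to $\partial X$, negative inside. For large $N$, both $\varrho+N\varrho^2$ and $|x-x_0|^2-\delta^2$ have positive definite Hessians near $x_0$ in every chart $x\mapsto\nabla_2y(x,z)$, uniformly in $z$. So does their regularized maximum. Choose the regularization to equal the maximum where the two functions differ by at least $\delta^2/2$. For small $\delta$, its zero sublevel set is the required neighborhood.

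## B Proofs

Write $y_t=y+th_t$, so that $h_t\to h$ in $C^2$.

### B.1 Lipschitz Bounds

**Lemma 1.** The following hold, with constants that are locally uniform in the initial technology.

(a) For almost every $x\in X$, all $z\in Z$ and all $\varepsilon>0$,
$$|\nabla_1y(x,z)-\nabla w(x)|\le G(x,z)/\varepsilon+K\varepsilon^{1-d}\lambda(B_{2\varepsilon}(x)).$$

(b) Let $k(x,z)$ be continuous and $\ell$-Lipschitz in $z$, with $\ell\le1$. Then $\max_z\{y+k-v\}-w-k^X$ is nonnegative, and its integral over $X$ is at most $K\ell^2$.

(c) For small $t$, we have $\int G\,d\pi_t+\int G_t\,d\pi\le Kt^2$ and $\int|\tau_t-\tau|f\,dx\le K|t|$.

*Proof.* For a unit vector $e$, the inequality $G(x+\varepsilon e,z)\ge0$ and Taylor's formula give
$$\varepsilon e\cdot(\nabla_1y(x,z)-\nabla w(x))\le G(x,z)+U(x+\varepsilon e)-U(x)-\varepsilon e\cdot\nabla U(x).$$
The oscillation bound proves (a). By Fubini's theorem, the last term in (a) has integral at most $K\varepsilon$ over $X$ when $\varepsilon$ is bounded.

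The function in (b) equals $\max_z\{k(x,z)-k(x,\tau(x))-G(x,z)\}$. Apply (a) with $\varepsilon$ a large multiple of $\ell$ and integrate.

For (c), let $I=\int|\tau_t-\tau|f\,dx$. The two couplings have the same marginals, so
$$\int G\,d\pi_t+\int G_t\,d\pi=t\int h_t\,d(\pi_t-\pi)\le K|t|I.$$
Then (a) gives $I\le K|t|I/\varepsilon+K\varepsilon$. Take $\varepsilon=2K|t|$. ∎

### B.2 Limiting Worker Flows

Put $p_t(x)=\nabla_1y(x,\tau_t(x))$, using the initial technology. Let $m_t$ be the image of $|t|^{-1}|p_t-p_0|f\,dx$ under
$$x\mapsto\Big(x,\ \tau(x),\ \tau_t(x),\ \frac{p_t-p_0}{|p_t-p_0|}\Big).$$
These measures have bounded mass by Lemma 1. A *worker flow* is a weak limit $m$ along a sequence $t\to0$ of constant sign.

We denote points by $(x,z_0,z,e)$ and write $p_0=\nabla_1y(x,z_0)$ and $p=\nabla_1y(x,z)$. Define
$$E(x)=\{\tau(x)\}\ \text{ off }J,\qquad E(x)=\{z^-,z^+\}\ \text{ on }J\cap X^\circ,\qquad E(x)=\{z^-\}\ \text{ on }J\cap\partial X.$$

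**Lemma 2.** Let $m$ be a worker flow.

(a) Its $x$-marginal is $\theta f\lambda$ on $X$, with $\theta\in L^2(f\lambda)$.

(b) At $m$-almost every point, $z_0\in E(x)$, $G(x,z)=0$ and $p-p_0=|p-p_0|e$. Moreover, $z\ne z_0$ exactly when $x\in J$.

(c) On $X^\circ$, the $x$-marginal of $e\,m$ is $f\mathcal C\rho$ for some $\rho\in L^2(f\mathcal C)$. Along the sequence, for every $\Phi\in C^1$,
$$\frac1{|t|}\int\Phi\,d(\pi_t-\pi)\to\int_{X^\circ\setminus J}f\,\kappa_\Phi^\top\mathcal C\rho+\int_{\{x\in J\}}\frac{\Phi(x,z)-\Phi(x,z_0)}{|p-p_0|}\,dm.\tag{A.2}$$

*Proof.* **Step 1.** The identity $p-p_0=|p-p_0|e$ passes to the limit. Also $\int G(x,z)\,dm_t\le K|t|$, so $G(x,z)=0$ almost everywhere for $m$.

Pass to a subsequence along which the images of $t^{-2}G(x,\tau_t(x))f\,dx$ under $x\mapsto(x,\tau(x))$ converge to a finite measure $\gamma$. Fix $L>0$ and a continuous $b\ge0$ on $X\times Z$. Multiply Lemma 1(a), with $z=\tau_t(x)$ and $\varepsilon=L|t|$, by $b^Xf/|t|$ and integrate. The last term becomes
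$$KL\int\int_{|\xi|<2}(1_Xb^Xf)(x+\varepsilon\xi)\,d\xi\,d\lambda(x).$$
For $\lambda$-almost every $x\in X$ and almost every $\xi$, the limit points of $\tau(x+\varepsilon\xi)$ with $x+\varepsilon\xi\in X$ lie in $E(x)$, by Appendix A.1. The reverse Fatou lemma gives
$$\int b(x,z_0)\,dm\le\frac1L\int b\,d\gamma+KL\int_Xf(x)\sum_{z'\in E(x)}b(x,z')\,d\lambda.$$
This is an inequality between measures, valid for every $L$. Apply it to null sets of the last measure and let $L\to\infty$. It follows that $z_0\in E(x)$ almost everywhere and that the $x$-marginal has the form $\theta f\lambda$.

Let $\gamma'$ be the density of the absolutely continuous part of the $x$-marginal of $\gamma$ with respect to $f\lambda$. Then $\theta\le\gamma'/L+KL$ almost everywhere, for all rational $L>0$. Hence $\theta^2\le K\gamma'$, which proves (a).

**Step 2.** Off $J$ the optimal job is unique, so $z=z_0$. Let $\Sigma\subset J$ be a compact subset of a $C^1$ hypersurface, and let $\Sigma_s$ be its open $s$-neighborhood. Then $|\Sigma_{2\varepsilon}|\le K_\Sigma\varepsilon$.

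Consider the workers with $|p_t-p_0|<\delta$. Use this bound inside $\Sigma_{2\varepsilon}$, and Lemma 1(a) with $\varepsilon=L|t|$ outside it. Lower semicontinuity on open sets gives
$$m\{x\in\Sigma_s,\ |p-p_0|<\delta\}\le K/L+K_\Sigma L\delta+KL\,\lambda(\Sigma_{2s}\setminus\Sigma).$$
Let $s,\delta\to0$ and then $L\to\infty$. This gives $m\{x\in\Sigma,\ z=z_0\}=0$. Such sets $\Sigma$ exhaust $J$ up to a $\lambda$-null set, which proves (b).

**Step 3.** Let $\xi$ be a smooth vector field with compact support in $X^\circ$. Then
$$G(x,\tau_t)\ge y(x+|t|\xi,\tau_t)-y(x,\tau_t)-w(x+|t|\xi)+w(x).\tag{A.3}$$
We also have
$$t^{-2}\int\big(w(x+|t|\xi)-w(x)-|t|\xi\cdot\nabla w\big)f\,dx\to\frac12\int f\,\xi^\top D^2w\,\xi.$$
To see this, use Taylor's integral formula and the change of variables $x\mapsto x+s|t|\xi(x)$, first for mollifications of $w$. The left side becomes the integral against $D^2w$ of a continuous matrix function that converges uniformly to $\frac12f\xi\xi^\top$.

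Multiply (A.3) by $f/t^2$, integrate, and use Lemma 1(c). We obtain
$$\int\xi(x)\cdot e\,dm-\frac12\int f\,\xi^\top\mathcal C\xi\le K,$$
with $K$ independent of $\xi$. Scaling $\xi$ and applying the Riesz representation theorem yields $\rho$.

Finally, the left side of (A.2) is the integral against $m_t$ of the continuous function
$$\int_0^1e\cdot\nabla_p\tilde\Phi(x,p_0+s(p-p_0))\,ds.$$
By (b), at $m$-almost every point this equals $e\cdot\kappa_\Phi$ off $J$ and the quotient in (A.2) on $J$. ∎

### B.3 The Decomposition along a Sequence

Call a flow *clean* if $z\in E(x)$ almost everywhere. In a clean flow, a worker on an interface can only switch between the jobs held on its two sides.

**Lemma 3.** Suppose that the worker flow and the job flow along a sequence are both clean. Then the limits (4) exist along a subsequence. They satisfy $\dot w\in\mathcal W$, (12) and (14) for some $\dot{\mathbf r}\in\mathcal D$, and they are determined by $\dot{\mathbf r}$.

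*Proof.* By Lemma 2, a clean flow has no mass over $\partial X$. Over $J\cap X^\circ$ it has $\{z_0,z\}=\{z^-,z^+\}$, so the quotient in (A.2) is $e\cdot\kappa_\Phi$. Put $\dot r=-\operatorname{sign}(t)\rho$ and $\dot r^*=\operatorname{sign}(t)\rho^*$. The two versions of (A.2) give
$$\dot\pi(\Phi)=-\int f\,\kappa_\Phi^\top\mathcal C\dot r=\int g\,\kappa_\Phi^{*\top}\mathcal C^*\dot r^*.\tag{A.4}$$

By (3) and Lemma 1(c), the functions
$$\nabla(w_t-w)/t=(p_t-p_0)/t+\nabla_1h_t(x,\tau_t)\tag{A.5}$$
are bounded in $L^1(f\,dx)$. By the Poincaré inequality and Rellich's theorem, $(w_t-w)/t$ is locally precompact in $L^1$ on each component of $X_+$, up to additive constants. The same holds for profits.

Lemma 1(c) also gives
$$(w_t-w)/t+(v_t-v)/t-h_t=G_t/t\to0\quad\text{in }L^1(\pi).$$
So the constants of two linked components have a bounded sum, and the single normalization $c_t$ serves a whole submarket. A diagonal argument gives $\dot w$ and $\dot v$, with $\dot w+\dot v=h$ almost everywhere for $\pi$.

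Passing to the limit in (A.5) and its counterpart gives (13). Hence $\dot w\in\mathcal W$ and $\dot{\mathbf r}=\mathbf A-\operatorname{grad}\dot w\in\mathcal R$. By (10), equation (A.4) is (14). It implies $\langle\operatorname{grad}\Phi,\dot{\mathbf r}\rangle=0$, so $\dot{\mathbf r}\in\mathcal D$.

Given $\dot{\mathbf r}$, equation (13) determines $\dot w$ and $\dot v$ up to one constant per component. The links and the normalization determine these constants. ∎

### B.4 Proof to Theorem 1

The Lipschitz bound is Lemma 1(c). It makes $t\mapsto\int\Phi\,d\pi_t$ locally Lipschitz, with a constant controlled by the $C^1$ norm of $\Phi$ on a large ball. By separability, at almost every $t$ these functions are differentiable for all $\Phi$ at once. Relabel such a $t$ as $0$.

Take any sequence of constant sign tending to zero. Pass to a subsequence along which it and its negative both have worker flows, and let $\bar m$ be their sum. The two limits in (A.2) are opposite. The choices $\Phi=\xi(x)\cdot\nabla_1y$ with $\xi\in C^1(\mathbb R^d;\mathbb R^d)$, and $\Phi=|\nabla_1y|^2$, therefore give
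$$\int\xi(x)\cdot e\,d\bar m=0,\qquad \int(p+p_0)\cdot e\,d\bar m=0.$$
The first identity extends to bounded Borel $\xi$. Over $\partial X$ we have $e=n$, so $\bar m$ has no mass there.

Now take $\xi=p^++p^-$, with $p^\pm=\nabla w$ off $J$, and subtract:
$$\int(p+p_0-p^+-p^-)\cdot e\,d\bar m=0.$$
The integrand vanishes off $J$. On $J$ it equals $-|p-p^+|$ if $p_0=p^-$, and $-|p-p^-|$ if $p_0=p^+$. Hence both flows are clean. The same argument applies to job flows.

Lemma 3 now applies. By (A.4) with $\Phi=\xi(x)\cdot\nabla_1y$ and its counterpart, $\dot\pi$ determines $\dot{\mathbf r}$. So the limits $\dot w$ and $\dot v$ do not depend on the sequence. ∎

### B.5 An Energy Inequality

From now on Assumption 2 is in force.

**Lemma 4.** Let $\Omega$ be admissible. Let $\bar w_0=w$ and $\bar w_1=\max_{z\in Z}\{y(\cdot,z)-\tilde v(z)\}$ for a continuous $\tilde v$. Put $\bar v_i=\max_{x\in\Omega}\{y(x,\cdot)-\bar w_i(x)\}$ and $\psi=\bar v_1-\bar v_0$. Then
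$$\int_{\Omega^\circ}\kappa_\psi^\top\mathcal C\kappa_\psi\le K\int_\Omega R\,dx,\qquad R=\bar w_1-w+\psi\circ\tau,$$
with $K$ independent of $\tilde v$. Moreover, almost everywhere on $\Omega$,
$$0\le R(x)\le\bar w_1(x)+\tilde v(\tau(x))-y(x,\tau(x)).\tag{A.6}$$

*Proof.* On $\Omega$ we have $\bar v_0(\tau(x))=y(x,\tau(x))-w(x)$, so $R=\bar w_1+\bar v_1\circ\tau-y^X$. Since $\bar v_1\le\tilde v$, this gives (A.6). Note also that $\bar w_i=\max_z\{y-\bar v_i\}$ on $\Omega$.

**Step 1: Reduction to smooth potentials.** By duality it suffices to prove
$$\Big|\int\psi(\tau)\operatorname{div}\xi\,dx\Big|^2\le K\int_\Omega R\,dx\int\xi^\top\mathcal C\xi\tag{A.7}$$
for smooth $\xi$ with compact support in $\Omega^\circ$.

The assignment associated with $\bar w_i$ carries the uniform distribution on $\Omega$ to some measure on $Z$. Approximate this measure weakly by smooth positive densities. The resulting potentials are regular by Appendix A.3. After normalization, a subsequence converges uniformly to optimal potentials for the limit problem (Santambrogio, 2015, Theorem 1.52).

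These limits have the same gradients as $\bar w_i$ on the connected set $\Omega$. So we can adjust constants to obtain convergence to $(\bar w_i,\bar v_i)$. By semiconvexity, the assignments converge almost everywhere and the measures (5) converge in distributions. Thus (A.7) passes to the limit. We may assume that both pairs are $C^2$ and that both assignments are diffeomorphisms.

**Step 2: An almost everywhere injective map.** For $z\in Z^\circ$, define $x_s(z)\in\Omega$ by
$$\nabla_2y(x_s(z),z)=(1-s)\nabla\bar v_0(z)+s\nabla\bar v_1(z).$$
This is the segment between the two workers assigned to $z$. Put
$$\Theta(z,s)=(x_s(z),\psi(z))\qquad\text{on }\{z\in Z^\circ:\nabla\psi\ne0\}\times(0,1),$$
and define the Lipschitz function
$$M(x,a)=\max_{z'\in Z}\big\{y(x,z')-\max(\bar v_0(z')+a,\ \bar v_1(z'))\big\}.$$
Always $M(x',\psi(z'))\ge y(x',z')-\bar v_1(z')$. Equality holds at $(x_s(z),z)$, because the job-side version of (A.1) gives
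$$y(x_s,z')-y(x_s,z)\le\max_{i=0,1}\{\bar v_i(z')-\bar v_i(z)\}\qquad\text{for all }z'\in Z.$$

Suppose $M$ is differentiable at $(x,a)=\Theta(z,s)$, with $x\in\Omega^\circ$. The first-order conditions at the point of equality are
$$\nabla_xM=\nabla_1y(x,z),\qquad \partial_aM\,\nabla\psi(z)=-(1-s)\nabla\psi(z).$$
The first determines $z$, and the second gives $1-s=-\partial_aM$. So almost every $(x,a)$ has at most one preimage.

The function $M(x,\cdot)$ is nonincreasing. It equals $\bar w_1(x)$ for very negative $a$, and it equals $\bar w_0(x)-a$ for $a\ge\psi(\tau(x))$. Since $s>0$, almost every point of the image has $a\le\psi(\tau(x))$. The area formula yields
$$\iint(1-s)\,|\det\nabla\Theta|\,dz\,ds\le\int_\Omega\int_{-\infty}^{\psi(\tau(x))}(-\partial_aM)\,da\,dx=\int_\Omega R\,dx.\tag{A.8}$$

**Step 3: The Jacobian.** Let $W_s=(1-s)\nabla^2\bar v_0+s\nabla^2\bar v_1-\nabla^2_{22}y(x_s,z)$. Differentiating the definition of $x_s$ gives $Y^\top dx=W_s\,dz+\nabla\psi\,ds$. Hence
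$$|\det\nabla\Theta|=|\det Y|^{-1}\,|\nabla\psi|^2\,\big|\det\big(W_s|_{\nabla\psi^\perp}\big)\big|.$$
The matrices $W_0$ and $W_1$ are positive definite. On $\nabla\psi^\perp$, the weak MTW condition gives $W_s\ge(1-s)W_0+sW_1\ge(1-s)W_0$. Therefore
$$|\det\nabla\Theta|\ge K^{-1}(1-s)^{d-1}\det W_0\;\nabla\psi^\top W_0^{-1}\nabla\psi.$$
Insert this in (A.8) and change variables by $z=\tau(x)$, for which $\det W_0\,dz=|\det Y|\,dx$. Since $W_0=Y^\top C^{-1}Y$, we have $\nabla\psi^\top W_0^{-1}\nabla\psi=\kappa_\psi^\top C\kappa_\psi$. This proves the inequality in the smooth case, and with it (A.7). ∎

### B.6 All Flows Are Clean

**Lemma 5.** Under Assumption 2, every worker flow and every job flow is clean.

*Proof.* We test (A.2) with functions of $z$ alone, for which its left side is zero. Fix $z_*\in\mathbb R^d$ and put $q(z)=|z-z_*|^2$. Define
$$w^\varepsilon=\max_{z\in Z}\{y-v+\varepsilon q\},\qquad v^\varepsilon=\max_{x\in X}\{y-w^\varepsilon\},\qquad \psi_\varepsilon=\frac{v^\varepsilon-v}{\varepsilon},\qquad \chi_\varepsilon=-q-\psi_\varepsilon.$$
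Since $v^\varepsilon\le v-\varepsilon q$ on $Z$, we have $\chi_\varepsilon\ge0$ there.

**Step 1.** Apply Lemma 4 with $\Omega=X$ and $\tilde v=v-\varepsilon q$. Here
$$R+\varepsilon\,\chi_\varepsilon\circ\tau=w^\varepsilon-w-\varepsilon\,q\circ\tau,$$
and the right side has integral $O(\varepsilon^2)$ by Lemma 1(b). So $\kappa_{\chi_\varepsilon}$ is bounded in $L^2(\mathcal C)$, while $\chi_\varepsilon\circ\tau\to0$ in $L^1(X)$. It follows that $\kappa_{\chi_\varepsilon}\rightharpoonup0$.

Apply (A.2) to mollifications of the Lipschitz function $\chi_\varepsilon$. Remove the mollification by weak and dominated convergence, and then let $\varepsilon\to0$. This gives
$$\int_{\{x\in J\}}Q_\varepsilon\,dm\to0,\qquad Q_\varepsilon=\frac{\chi_\varepsilon(z)-\chi_\varepsilon(z_0)}{|p-p_0|}.\tag{A.9}$$

**Step 2.** We claim that $\chi_\varepsilon(z_0)\to0$ for $x\in J$ and $z_0\in E(x)$. Let $\xi=\pm n$ according as $z_0=z^\pm$. For fixed $L$ and small $\varepsilon$, the point $x'=x+L\varepsilon\xi$ lies in $X$. Hence
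$$\varepsilon\chi_\varepsilon(z_0)\le w^\varepsilon(x')+v(z_0)-\varepsilon q(z_0)-y(x',z_0).$$
Expanding the maximum that defines $w^\varepsilon(x')$ to first order in $\varepsilon$ gives
$$\limsup_{\varepsilon\to0}\chi_\varepsilon(z_0)\le\max_{z':\,G(x,z')=0}\big\{q(z')-q(z_0)-L\,|\nabla_1y(x,z')-p_0|\big\}.$$
The right side is zero for large $L$, which proves the claim.

Thus $|\kappa_{\chi_\varepsilon}\cdot n|\to0$ pointwise on $J\cap X^\circ$. These functions are bounded in $L^2(\lambda)$ on that set, so they converge weakly to zero. By Lemma 2(a),
$$\int_{\{x\in J\cap X^\circ\}}|\kappa_{\chi_\varepsilon}\cdot n|\,dm\to0.\tag{A.10}$$

**Step 3.** Take a point as in Lemma 2(b) with $x\in J$. Let $z_1$ be the other element of $\{z^-,z^+\}$. Then $z=z_s$ on the segment from $z_0$ to $z_1$ based at $x$, where $s=|p-p_0|/|p^+-p^-|$. Each $z'\in\{z_0,z,z_1\}$ has $G(x,z')=0$, and therefore
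$$\varepsilon\psi_\varepsilon(z')=\max_{x'\in X}\{y(x',z')-y(x,z')-w^\varepsilon(x')+w(x)\}.$$
Inequality (A.1) is unchanged by adding a constant to $F$, and its right side is nondecreasing in $F(0)$ and $F(1)$. Taking the maximum over $x'$ gives
$$\psi_\varepsilon(z)\le\psi_\varepsilon(z_0)+\min\{1,Ks\}\,(\psi_\varepsilon(z_1)-\psi_\varepsilon(z_0))_+.$$

If $x\in\partial X$, we have the stronger bound $\psi_\varepsilon(z)\le\psi_\varepsilon(z_0)$. Indeed, $Y\frac{dz_s}{ds}=|p^+-p^-|\,n$, so $\frac{dz_s}{ds}$ is an outward normal to the convex set $\nabla_2y(X,z_s)$ at $\nabla_2y(x,z_s)$. Hence the function $F$ in (A.1) is nonincreasing for every $x'\in X$.

These bounds, Step 2 and $\chi_\varepsilon\ge0$ imply
$$Q_\varepsilon\ge-K-K|\kappa_{\chi_\varepsilon}\cdot n|\,1_{X^\circ}(x),\qquad \liminf_{\varepsilon\to0}Q_\varepsilon\ge\frac{\big(\min_{E(x)}q-q(z)\big)_+}{|p-p_0|}.$$
By (A.9), (A.10) and Fatou's lemma, $q(z)\ge\min_{E(x)}q$ almost everywhere for $m$. This holds simultaneously for all rational $z_*$. Letting $z_*\to z$ gives $z\in E(x)$. ∎

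### B.7 Approximation from Both Sides of the Market

**Lemma 6.** Under Assumptions 2 and 3, every limit $\dot w$ in Lemma 3 has $\operatorname{grad}\dot w\in\mathcal G$.

*Proof.* Regard $u=\dot w=h-\dot v$ as an element of $\mathcal W$. Let $T$ be smooth and bounded, with $|T'|\le1$.

**Step 1: Near workers with positive density.** Let $\Omega\subset X_+$ be admissible, and let $O\subset\Omega$ be relatively open in $X$. Apply Lemma 4 with $\tilde v=v_t$. Lemma 1(b), used at technology $t$ with $k=-th_t$, gives
$$\bar w_1=w_t-th_t(x,\tau_t)+O(t^2)\quad\text{in }L^1(X).$$
The upper bound in (A.6) therefore equals
$$G_t(x,\tau)+t\big(h_t(x,\tau)-h_t(x,\tau_t)\big)+O(t^2)\quad\text{in }L^1(X).$$
Since $f$ is bounded below on $\Omega$, Lemma 1(c) gives $\int_\Omega R\,dx=O(t^2)$.

The set $\Omega$ is connected, so $c_t$ is constant on it. The Lipschitz functions $\psi_t=(\psi+c_t)/t$ of the job type thus satisfy, along the sequence,
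$$\int_{\Omega^\circ}\kappa_{\psi_t}^\top\mathcal C\kappa_{\psi_t}\le K,\qquad h^X-\psi_t\circ\tau\to\dot w\quad\text{in }L^1(\Omega).\tag{A.11}$$

Let $\eta$ be smooth, and suppose that its support meets $X\times Z$ only within $O\times Z$. The functions $\Phi_t=\eta\,T(h-\psi_t)$ are Lipschitz, so their gradients are in $\mathcal G$. By the chain rule, each component of $\operatorname{grad}\Phi_t$ is a combination of the corresponding components for $\eta$, $h$ and $\psi_t$, with uniformly bounded coefficients.

We bound the norm using the first expression in (9). The worker term is carried by $\Omega^\circ$ and is bounded by (A.11). In the singular job term $\psi_t$ contributes nothing, because a Lipschitz function of $z$ has no singular derivative. So $\|\operatorname{grad}\Phi_t\|$ is bounded.

Along a subsequence, $\Phi_t\to\eta T(u)$ boundedly and $\pi$-almost everywhere. The closure property gives $\operatorname{grad}(\eta T(u))\in\mathcal G$.

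**Step 2: Near jobs with positive density.** The counterpart of (A.11) approximates $\dot v$ by $h-\varphi_t$, with $\varphi_t$ a Lipschitz function of $x$. So $\varphi_t$ approximates $u$. Apply the same argument to $\eta\,T(\varphi_t)$, now using the second expression in (9).

A finite partition of unity then gives $\operatorname{grad}(\eta T(u))\in\mathcal G$ for every smooth $\eta$ that vanishes near $\{f=0\}\times\{g=0\}$.

**Step 3: Where both densities vanish.** If one density has no zeros, take $\eta=1$. Otherwise fix a small $\delta>0$ and put $\delta'=\delta^{\alpha/2}$.

Choose a smooth $\eta_1(x)\in[0,1]$ with Lipschitz constant at most $1/\delta$. It should equal one within distance $\delta$ of $\{f=0\}$ and zero beyond distance $3\delta$. Choose $\eta_2(z)$ in the same way for $\{g=0\}$ and $\delta'$. Then Step 2 applies to $\eta^\delta=1-\eta_1\eta_2$.

We have $|\kappa_{\eta^\delta}|\le K\eta_1/\delta'$, and $f\le K\delta^\alpha$ where $\eta_1>0$. The job side is symmetric. Since $\mathcal C$ and $\mathcal C^*$ are finite measures, (10) gives
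$$\|\operatorname{grad}\eta^\delta\|^2\le K\Big(\frac{\delta^\alpha}{\delta'^2}+\frac{\delta'^\beta}{\delta^2}\Big)=K\big(1+\delta^{\alpha\beta/2-2}\big).$$
This stays bounded as $\delta\to0$, because $\alpha\beta\ge4$. Hence the functions $\eta^\delta T(u)$ have bounded gradients. They converge to $T(u)$ boundedly and $\pi$-almost everywhere, so $\operatorname{grad}T(u)\in\mathcal G$.

Finally, let $T$ converge to the identity with $T(0)=0$ and $|T'|\le1$. Then $\|\operatorname{grad}T(u)\|\le\|\operatorname{grad}u\|$, and the closure property gives $\operatorname{grad}u\in\mathcal G$. ∎

### B.8 Proof to Theorem 2

Every sequence $t\to0$ has a subsequence of constant sign along which a worker flow and a job flow exist. Both are clean by Lemma 5. By Lemmas 3 and 6, the limits (4) exist along a further subsequence, and
$$\mathbf A=\operatorname{grad}\dot w+\dot{\mathbf r},\qquad \operatorname{grad}\dot w\in\mathcal G,\qquad \dot{\mathbf r}\in\mathcal G^\perp.$$
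So $\dot{\mathbf r}$ is the projection of $\mathbf A$ onto $\mathcal D$, whatever the sequence. By Lemma 3 it determines all three limits, and the equilibrium is differentiable at $t=0$.

Finally, (14) gives $\dot\pi(h)=\langle\mathbf A,\dot{\mathbf r}\rangle=\|\dot{\mathbf r}\|^2$. This is the squared distance from $\mathbf A$ to $\mathcal G$, which proves (15). ∎
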